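# VARIATIONAL PRINCIPLES FOR CONTINUOUS MONOTONE OPERATORS WITHOUT SMOOTH NORMS, AND A CHARACTERIZATION OF WEAK COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the closed, convex and bounded subsets $Y$ of an arbitrary Banach space on which a variational principle holds for all norm-continuous monotone operators: they are exactly the weakly compact ones. On such a set, an arbitrarily small norm-continuous monotone perturbation makes the variational inequality well-posed, with no smoothness assumption on the space. For every other $Y$ we construct a bounded, norm-continuous monotone operator on the whole space whose variational inequality on $Y$ has a positive Minty gap, and so remains unsolvable after every sufficiently small perturbation.

As an application, every non-reflexive Banach space carries a coercive, norm-continuous monotone operator whose range lies in a closed hyperplane.

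The tool is a regularization theorem: in every Banach space, the $\varepsilon$-subdifferential of a continuous convex function has a selection which is both monotone and norm-continuous. In separable spaces we prove the corresponding theorem for every monotone operator with bounded range.

2020 *Mathematics Subject Classification*: 47H05, 47J20, 49J40, 46B10.

*Key words*: variational inequalities, monotone operators, variational principles, weak compactness, continuous selections, Browder–Minty theorem.

## 1. Preliminaries

The variational principles of Ekeland [11] and Borwein–Preiss [3] produce a minimizer after a small perturbation. They need no compactness, and the perturbation can be taken smooth when the space is smooth. Georgiev [13, 14] carried the Borwein–Preiss scheme over to single-valued monotone operators. In [14] the norm is Gâteaux differentiable and the feasible set is weakly compact. We show that for monotone operators the roles of these two hypotheses are reversed: smoothness can be dropped, while weak compactness is necessary.

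Throughout, $E$ is a real Banach space, regarded as a subspace of $E^{**}$, and $B_E$, $B_{E^*}$ are the closed unit balls. The brackets $\langle\cdot,\cdot\rangle$ denote the pairing of $E^*$ with $E$ or with $E^{**}$. The set $Y\subset E$ is always non-empty, closed, convex and bounded. An operator $A:Y\to E^*$ is *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in Y$. *Norm-continuous* means continuous for the norms of both spaces.

The variational inequality $(A,Y)$ is the problem

$$\text{find } v\in Y \text{ such that }\quad \langle A(v),v-y\rangle\le0\quad\forall y\in Y. \tag{1}$$

We call it *well-posed* if it has a solution $v$ and every sequence $z_k\in Y$ with $\sup_{y\in Y}\langle A(z_k),z_k-y\rangle\to0$ converges to $v$ in norm. The solution is then unique. The *Minty gap* and the *Stampacchia gap* are

$$\mu(A,Y)=\inf_{z\in Y}\sup_{y\in Y}\langle A(y),z-y\rangle,\qquad \sigma(A,Y)=\inf_{z\in Y}\sup_{y\in Y}\langle A(z),z-y\rangle. \tag{2}$$

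For monotone $A$ we have $0\le\mu(A,Y)\le\sigma(A,Y)$.

We use the classical existence theorem in the following form. If $Y$ is weakly compact, $A$ is monotone, and $A$ is weak\*-continuous on the intersection of $Y$ with each finite dimensional subspace, then (1) has a solution ([18, Ch. III, Theorem 1.4]; see also [14, Section 1]). In particular,

$$\mu(A,Y)=\sigma(A,Y)=0. \tag{3}$$

For the gradient of a continuous convex function, (3) holds on every $Y$ by Ekeland's principle. At the end of [14] it is asked whether (3) can hold for a non-gradient operator on a set which is not weakly compact, with a view to extending the variational principles to such sets. Isolated examples are easy to find: for $A(y)=\langle g,y\rangle h-\langle h,y\rangle g$ with $g,h\in E^*$, the problem reduces to one in the plane. The question that matters for a variational principle is on which sets (3) holds for *all* continuous monotone operators.

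Our main result (Theorems 4 and 6) answers this question in every Banach space. On weakly compact sets there is a principle with norm-continuous monotone perturbations and with Ekeland's constants. It allows a paracompact parameter on which the operator depends norm-continuously. On every other set, (3) fails for some bounded, norm-continuous monotone operator defined on all of $E$.

James' theorem [17] says that $Y$ is weakly compact if (1) is *exactly* solvable for all constant operators. It gives no information on (3), which constant operators always satisfy. The closest earlier results concern operators which are not of Gossez' type (D) [15]. Gossez [16] used a bounded skew operator on $\ell_1$ to obtain a coercive maximal monotone operator with non-dense range. Operators not of type (D) were later found on $c_0$ [6], and on spaces containing $c_0$, $\ell_1$, the James space or its dual [2]. These constructions use special subspaces, and in general they do not give continuous, everywhere defined operators. Linear examples of the latter kind do not exist on $c_0$ or $C(K)$ [1]. In Section 4 we obtain norm-continuous, everywhere defined examples on every non-reflexive space.

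Both halves of the main result come from one tool, Theorem 2, which gives norm-continuous monotone selections of $\varepsilon$-subdifferentials. The usual regularizations do not provide this in a general Banach space. The Yosida approximation of [4] uses reflexivity, the approximants of Fitzpatrick and Phelps [12] are in general multivalued, and Cellina's continuous approximations [7] need not be monotone. In Section 5 we extend the tool, in separable spaces, to all monotone operators with bounded range.

## 2. Continuous monotone selections of the $\varepsilon$-subdifferential

For a non-empty set $I$ put $\Delta(I)=\{p\in\ell_1(I):p_i\ge0,\ \sum_ip_i=1\}$. If $p,p'\in\Delta(I)$ and $F\subset I$ is finite, then

$$\|p-p'\|_1=2\sum_{i\in I}(p_i-p_i')^+\le2\sum_{i\in F}|p_i-p_i'|+2\sum_{i\notin F}p_i. \tag{4}$$

Hence a net in $\Delta(I)$ which converges coordinatewise to a point of $\Delta(I)$ converges in norm.

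The weights in the next lemma are the increments of a truncated running maximum. Such increments occur in Skorokhod's reflection problem [20] and in constructions of partitions of unity (see [10]). What we need is their monotonicity property (6).

**Lemma 1.** *Let $I$ be a non-empty well-ordered set and $\varepsilon>0$. For a family of reals $u=(u_i)_{i\in I}$ which is bounded above, define*

$$i(u,t)=\min\{i:u_i>\sup u-t\},\qquad p_i(u)=\frac1\varepsilon\operatorname{meas}\{t\in(0,\varepsilon):i(u,t)=i\}. \tag{5}$$

*Then:*

(a) *$p(u)\in\Delta(I)$, and $p_i(u)>0$ implies $u_i>\sup u-\varepsilon$;*

(b) *if $u,v$ are bounded above and $u_i-v_i$ is bounded on $\{i:p_i(u)+p_i(v)>0\}$, then*

$$\sum_{i}\big(p_i(u)-p_i(v)\big)(u_i-v_i)\ge\frac\varepsilon2\sum_{i}\big(p_i(u)-p_i(v)\big)^2. \tag{6}$$

**Proof.** (a) The function $t\mapsto i(u,t)$ is non-increasing, so its level sets are intervals. The inequality in (5) is strict, so $i(u,t')=i(u,t)$ for all $t'<t$ close enough to $t$. Thus each non-empty level set has positive length. There are therefore at most countably many of them, and their lengths add up to $\varepsilon$. The second assertion is immediate from (5).

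(b) Adding a constant to $u$ or to $v$ does not change the weights. By (a), it does not change the left side of (6) either. So we may assume $\sup u=\sup v=0$.

We have $i(u,t)\le i$ if and only if $\sup_{j\le i}u_j>-t$. Hence

$$\varepsilon\sum_{j\le i}p_j(u)=\Big(\varepsilon+\sup_{j\le i}u_j\Big)^+\ge\varepsilon+u_i. \tag{7}$$

If $p_i(u)>0$, there is $t\in(0,\varepsilon)$ with $u_i>-t$ and $u_j\le-t$ for all $j<i$. In this case (7) is an equality. The same statements hold for $v$.

Put $\delta_i=p_i(u)-p_i(v)$. If $\delta_i>0$, then (7) is an equality for $u$, and so $u_i-v_i\ge\varepsilon\sum_{j\le i}\delta_j$. If $\delta_i<0$, then (7) is an equality for $v$, and the opposite inequality holds. Multiplying by $\delta_i$ and summing absolutely convergent series, we get

$$\sum_i\delta_i(u_i-v_i)\ge\varepsilon\sum_i\sum_{j\le i}\delta_i\delta_j=\frac\varepsilon2\Big(\sum_i\delta_i\Big)^2+\frac\varepsilon2\sum_i\delta_i^2.$$

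This gives (6). $\square$

For a convex function $f:U\to\mathbb R$ we write

$$\partial_\varepsilon f(x)=\{g\in E^*:\langle g,y-x\rangle\le f(y)-f(x)+\varepsilon\ \ \forall y\in U\}.$$

**Theorem 2.** *Let $U$ be a non-empty open convex subset of a Banach space $E$. Let $h_i=g_i+c_i$, $i\in I$, be affine functions with $g_i\in E^*$, $c_i\in\mathbb R$, such that $f=\sup_ih_i$ is finite on $U$. Fix $\varepsilon>0$ and any well-ordering of $I$, and put $u(x)=(h_i(x))_{i\in I}$. Then*

$$A(x)=\sum_{i\in I}p_i(u(x))\,g_i \tag{8}$$

*defines a monotone, norm-continuous operator $A:U\to E^*$. Only indices with $h_i(x)>f(x)-\varepsilon$ contribute to (8), and $A(x)\in\partial_\varepsilon f(x)$.*

*In particular, the $\varepsilon$-subdifferential of every continuous convex function on $U$ has a monotone, norm-continuous selection.*

**Proof.** The function $f$ is convex, lower semicontinuous and finite on $U$, hence continuous there. If $p_i(u(x))>0$, then $h_i(x)>f(x)-\varepsilon$ by Lemma 1(a). Since $h_i\le f$, this gives $g_i\in\partial_\varepsilon f(x)$.

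Fix $x\in U$, and choose $r,M>0$ such that $x+2rB_E\subset U$ and $|f|\le M$ on this ball. For $\|y-x\|\le r$, every element of $\partial_\varepsilon f(y)$ has norm at most $L=(2M+\varepsilon)/r$. So the series (8) converges absolutely, and its sum belongs to the closed convex set $\partial_\varepsilon f(x)$.

Since $h_i(x)-h_i(y)=\langle g_i,x-y\rangle$, Lemma 1(b) applies to any $x,y\in U$ and yields

$$\langle A(x)-A(y),x-y\rangle\ge\frac\varepsilon2\sum_i\big(p_i(u(x))-p_i(u(y))\big)^2.$$

Thus $A$ is monotone. For $\|y-x\|\le r$ the left side is at most $2L\|x-y\|$, so each weight is continuous at $x$. By (4),

$$\|A(y)-A(x)\|\le L\,\|p(u(y))-p(u(x))\|_1\to0\quad\text{as }y\to x.$$

The last assertion follows because a continuous convex function is the supremum of its continuous affine minorants. $\square$

Apply the theorem to the family of all $g\in B_{E^*}$ with $\varepsilon=1$. We obtain, on every Banach space, a monotone and norm-continuous operator $J:E\to E^*$ such that

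$$\|J(z)\|\le1,\qquad\langle J(z),z\rangle\ge\|z\|-1\qquad\forall z\in E. \tag{9}$$

It will take the place of the derivative of a smooth norm.

**Remark 3.** By the Brøndsted–Rockafellar theorem [5], when $U=E$ each point of the graph of $A$ is within $\sqrt\varepsilon$, in both coordinates, of a point of the graph of $\partial f$. Nevertheless, $A$ cannot in general be chosen to be a gradient. If a norm-continuous gradient $J=\varphi'$ satisfies (9), then integration along rays gives $\varphi(z)\to\infty$ as $\|z\|\to\infty$. Then $E$ has a $C^1$ bump function, so it is an Asplund space [9, Ch. II]. This excludes $\ell_1$, $\ell_\infty$ and $C[0,1]$.

## 3. Main result

We begin with the positive half. The partition of unity argument and the inductive scheme follow [14], with $J$ in place of the derivative of the norm.

**Theorem 4.** *Let $E$ be any Banach space, let $Y\subset E$ be non-empty, convex and weakly compact, and let $X$ be a paracompact Hausdorff space. Assume that $A:X\times Y\to E^*$ satisfies:*

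(a) *each $A(x,\cdot)$ is monotone and weak\*-continuous on the finite dimensional subspaces;*

(b) *each $A(\cdot,y)$ is continuous for the norm of $E^*$.*

*Then for every $\varepsilon>0$ there are continuous mappings $y_0:X\to Y$ with*

$$\sup_{x\in X,\ y\in Y}\langle A(x,y),y_0(x)-y\rangle<\varepsilon. \tag{10}$$

*For every such $y_0$ and every $\lambda>0$ there are mappings $v:X\to Y$ and $\Gamma:X\times E\to B_{E^*}$, continuous for the norm topologies, such that for every $x\in X$:*

(i) *$\Gamma(x,\cdot)$ is monotone;*

(ii) *the variational inequality $\big(A(x,\cdot)+\frac\varepsilon\lambda\Gamma(x,\cdot),Y\big)$ is well-posed, with solution $v(x)$;*

(iii) *$\|v(x)-y_0(x)\|\le\lambda$, and $\langle A(x,v(x)),v(x)-y\rangle\le\frac\varepsilon\lambda\|v(x)-y\|$ for all $y\in Y$.*

**Proof.** *Step 1.* Let $\eta>0$. The sets

$$S_z=\Big\{x\in X:\sup_{y\in Y}\langle A(x,z),z-y\rangle<\eta\Big\},\qquad z\in Y,$$

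are open by (b), and they cover $X$ by the classical existence theorem. Take a locally finite partition of unity $(\theta_z)_{z\in Y}$ subordinate to this cover, and put $w(x)=\sum_z\theta_z(x)z$. If $\theta_z(x)>0$, then monotonicity gives $\langle A(x,y),z-y\rangle<\eta$ for all $y\in Y$. Hence the continuous mapping $w:X\to Y$ satisfies

$$\langle A(x,y),w(x)-y\rangle<\eta\qquad\forall x\in X,\ y\in Y.$$

This proves the first assertion. The argument applies to every operator satisfying (a) and (b).

*Step 2.* Put $c=\varepsilon/\lambda$. Choose $\varepsilon_0\in(0,\varepsilon)$ not smaller than the supremum in (10), and then $q\in(0,\frac12)$ such that $\varepsilon_0+cq\le(1-2q)\varepsilon$. Starting from $A_0=A$ and $y_0$, define

$$\Gamma_n(x,y)=(1-q)q^nJ\Big(\frac{y-y_n(x)}{q^{n+1}}\Big),\qquad A_{n+1}=A_n+c\,\Gamma_n.$$

Each $A_n$ satisfies (a) and (b). So Step 1 allows us to choose, at each stage, a continuous $y_n:X\to Y$ with

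$$\langle A_n(x,y),y_n(x)-y\rangle\le\varepsilon_0q^{2n}\qquad\forall x\in X,\ y\in Y. \tag{11}$$

The series $\Gamma=\sum_{n\ge0}\Gamma_n$ converges uniformly. Its sum is continuous, takes values in $B_{E^*}$ and satisfies (i).

*Step 3.* Fix $x\in X$, $z\in Y$ and $n\ge0$, and put $r=\|z-y_n(x)\|$. Write

$$A+c\Gamma=A_n+c\Gamma_n+c\sum_{k>n}\Gamma_k.$$

We estimate the three terms by (11), by (9), and by $\sum_{k>n}\|\Gamma_k(x,z)\|\le q^{n+1}$, respectively:

$$\begin{aligned}\langle(A+c\Gamma)(x,z),z-y_n(x)\rangle&\ge-\varepsilon_0q^{2n}+c(1-q)q^n(r-q^{n+1})-cq^{n+1}r\\&\ge c(1-2q)q^n\,(r-\lambda q^n).\end{aligned} \tag{12}$$

By the classical existence theorem, the perturbed inequality has a solution $v(x)$. For $z=v(x)$ the left side of (12) is non-positive, so $\|v(x)-y_n(x)\|\le\lambda q^n$. Thus $y_n\to v$ uniformly, and $v$ is continuous. The case $n=0$ and the bound $\|\Gamma(x,y)\|\le1$ give (iii).

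Finally, let $z_k\in Y$ and $\sup_{y\in Y}\langle(A+c\Gamma)(x,z_k),z_k-y\rangle\to0$. By (12), $\limsup_k\|z_k-y_n(x)\|\le\lambda q^n$. Hence $\limsup_k\|z_k-v(x)\|\le2\lambda q^n$ for every $n$, which proves (ii). $\square$

**Remark 5.** Condition (b) cannot be relaxed to weak\*-continuity. Let $X=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$, let $Y=B_{\ell_2}$, and put $A(n,y)=e_n$, $A(\infty,y)=0$. Suppose that $v(n)$ solves the inequality after a perturbation of norm at most $1/4$. Testing with $y=-e_n$ gives $\langle e_n,v(n)\rangle\le-1/2$, so $v(n)$ does not converge in norm. Lemma 1 and Theorem 2 of [14] are stated with weak\*-continuity in the parameter, and this example shows that they also need a stronger assumption, such as (b).

We turn to the converse. Denote by $\mathcal M$ the set of all monotone, norm-continuous operators $A:E\to B_{E^*}$. Let $\widetilde Y$ be the weak\* closure of $Y$ in $E^{**}$, and put

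$$\kappa(Y)=\sup_{y^{**}\in\widetilde Y}\operatorname{dist}(y^{**},Y).$$

Since $Y$ is closed and bounded, $\kappa(Y)=0$ if and only if $Y$ is weakly compact.

**Theorem 6.** *For every non-empty, closed, convex and bounded subset $Y$ of a Banach space,*

$$\tfrac14\,\kappa(Y)\le\sup_{A\in\mathcal M}\mu(A,Y)\le\tfrac12\,\kappa(Y). \tag{13}$$

*Moreover, the following are equivalent:*

(a) *$Y$ is weakly compact;*

(b) *for every $A\in\mathcal M$ and $c>0$ there is $\Gamma\in\mathcal M$ such that $(A+c\Gamma,Y)$ is well-posed;*

(c) *for every $A\in\mathcal M$ and $c>0$ there is a mapping $\Gamma:Y\to B_{E^*}$, not necessarily monotone or continuous, such that $(A+c\Gamma,Y)$ has a solution;*

(d) *$\mu(A,Y)=0$ for every $A\in\mathcal M$.*

**Proof.** *Step 1: a triangular system.* We adapt the classical construction of triangular sequences in sets which are not weakly compact (cf. [17]). Let $y^{**}\in\widetilde Y$ and $r=\operatorname{dist}(y^{**},Y)>0$. By separation there is $\phi\in E^{***}$ of norm one such that $\phi(y)\ge\phi(y^{**})+r$ for all $y\in Y$. Let $e^*\in E^*$ be the restriction of $\phi$ to $E$. Since $y^{**}\in\widetilde Y$,

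$$d:=\langle e^*,y^{**}\rangle-\phi(y^{**})\ge r.$$

We choose $e_n^*\in B_{E^*}$ and $y_n\in Y$ alternately, for $n\ge1$. Goldstine's theorem gives $e_n^*$ with

$$|\langle e_n^*,y^{**}\rangle-\phi(y^{**})|<\frac1n,\qquad|\langle e_n^*-e^*,y_m\rangle|<\frac1n\quad(m<n).$$

Then we take $y_n\in Y$ with

$$|\langle g,y_n-y^{**}\rangle|<\frac1n\qquad\text{for }g\in\{e^*,e_1^*,\dots,e_n^*\}.$$

Let $\bar e\in B_{E^*}$ be a weak\* cluster point of $(e_n^*)$. It agrees with $e^*$ at every $y_m$. Define

$$h_n(x)=\langle e_n^*-\bar e,x\rangle+\phi(y^{**})-\langle e_n^*,y^{**}\rangle,\qquad x\in E.$$

For every $x\in E$ the sequence $(h_n(x))$ is bounded and has $0$ as a cluster value. Also $h_n(y_m)=\langle e_n^*-e^*,y_m-y^{**}\rangle-d$. The choices above therefore give

$$|h_n(y_m)+d|<\frac2m\quad(n\le m),\qquad|h_n(y_m)|<\frac2m\quad(n>m). \tag{14}$$

*Step 2: the lower bound.* Apply Theorem 2 to $(h_n)$, with the usual order of $\mathbb N$ and $\varepsilon=d$. The resulting operator $A$ satisfies $\frac12A\in\mathcal M$. We claim that $\mu(A,Y)\ge d/2$.

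Fix $z\in Y$ and positive integers $N,k$. Choose $k<n_1<\dots<n_N$ such that $h_{n_j}(z)>-1/k$ for all $j$. Put

$$y=\frac1N\sum_{j=1}^Ny_{n_j-1}\in Y,\qquad u_n=h_n(y),\qquad v_n=-\frac dN\,\#\{j:n<n_j\}.$$

By (14), $\sup_n|u_n-v_n|\le2/k$. The sequence $v$ rises from $-d$ to $0$ by jumps of height $d/N$ at $n_1,\dots,n_N$. So (5) gives $p_{n_j}(v)=1/N$ for each $j$, and all other weights of $v$ vanish.

By (6), $\sum_n(p_n(u)-p_n(v))^2\le8/(dk)$. Then (4), with $F=\{n_1,\dots,n_N\}$, gives

$$\|p(v)-p(u)\|_1\le2N\sqrt{8/(dk)}.$$

Since $|h_n(z)-u_n|\le2\operatorname{diam}Y$ and $v_{n_j}=-d(N-j)/N$, we obtain

$$\begin{aligned}\langle A(y),z-y\rangle&=\sum_np_n(u)\big(h_n(z)-u_n\big)\\&\ge\frac1N\sum_{j=1}^N\big(h_{n_j}(z)-u_{n_j}\big)-4N\sqrt{8/(dk)}\,\operatorname{diam}Y\\&\ge\frac{d(N-1)}{2N}-\frac3k-4N\sqrt{8/(dk)}\,\operatorname{diam}Y.\end{aligned}$$

Letting $k\to\infty$ and then $N\to\infty$, we get $\sup_{y\in Y}\langle A(y),z-y\rangle\ge d/2$. This proves the claim. Hence $\mu(\frac12A,Y)\ge r/4$, and the first inequality in (13) follows.

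*Step 3: the upper bound.* Let $A\in\mathcal M$ and $\mu(A,Y)>\delta>0$. For a non-empty finite $F\subset Y$, the open sets $\{z:\langle A(y),z-y\rangle>\delta\}$, $y\in Y$, cover the compact set $\operatorname{co}F$. Take a finite subcover, given by points $x_1,\dots,x_l\in Y$. The finite dimensional minimax theorem provides convex coefficients $t_j$ such that

$$\sum_jt_j\langle A(x_j),z-x_j\rangle>\delta\qquad\forall z\in\operatorname{co}F.$$

Put $w_F=\sum_jt_jx_j\in Y$. By monotonicity, $\langle A(z),z-w_F\rangle>\delta$ for $z\in F$. Therefore a weak\* cluster point $w^{**}\in\widetilde Y$ of the net $(w_F)$ satisfies

$$\langle A(y),y-w^{**}\rangle\ge\delta\qquad\forall y\in Y.$$

Given $z\in Y$, choose $y\in Y$ with $\langle A(y),z-y\rangle>\delta$. Adding the two inequalities gives

$$\|z-w^{**}\|\ge\langle A(y),z-w^{**}\rangle>2\delta.$$

Thus $\kappa(Y)\ge2\delta$, and (13) is proved.

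*Step 4: the equivalences.* Theorem 4, with $X$ a single point, $\varepsilon=c$ and $\lambda=1$, gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is trivial. Under (c) we have $\mu(A,Y)\le\sigma(A,Y)\le c\operatorname{diam}Y$ for every $c>0$, which gives (d). Finally, (d)$\Rightarrow$(a) follows from (13). $\square$

## 4. Application to the Browder–Minty theorem

An operator $A:E\to E^*$ is *coercive* if $\langle A(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. By the Browder–Minty theorem, a coercive, continuous monotone operator on a reflexive space is surjective. For gradients of convex functions, Ekeland's principle shows that the range is still dense in any Banach space.

The operator (8) takes its values in the *norm*-closed convex hull of the slopes $g_i$, and we are free to choose these slopes. Recall that a subspace $N\subset E^*$ is *norming* if, for some $c>0$,

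$$|x|_N:=\sup\{\langle g,x\rangle:g\in N\cap B_{E^*}\}\ge c\|x\|\qquad\forall x\in E.$$

**Proposition 7.** *Let $N\subset E^*$ be a closed norming subspace, with constant $c$. There is a monotone, norm-continuous operator $A:E\to N$ such that*

$$\langle A(x),x\rangle\ge\frac{c^2}2\|x\|^2-1,\qquad\|A(x)\|\le2\|x\|+2\qquad\forall x\in E.$$

**Proof.** Apply Theorem 2 with $\varepsilon=1$ to the functions $h_g(x)=\langle g,x\rangle-\frac12\|g\|^2$, $g\in N$. Their supremum is $\frac12|x|_N^2$. Each $g$ contributing to $A(x)$ satisfies

$$\langle g,x\rangle-\tfrac12\|g\|^2>\tfrac12|x|_N^2-1.$$

Hence $\langle g,x\rangle\ge\frac{c^2}2\|x\|^2-1$ and $\|g\|\le\|x\|+(\|x\|^2+2)^{1/2}\le2\|x\|+2$. Both estimates pass to the sum (8), which lies in $N$. $\square$

For example, there are coercive, norm-continuous monotone operators from $L_\infty[0,1]$ into $L_1[0,1]$, and from $\ell_1$ into $c_0$.

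A continuous monotone operator $A:E\to E^*$ is maximal monotone. It is *of type* (D) (see [15, 19]) if, whenever $(x^{**},x^*)\in E^{**}\times E^*$ satisfies $\langle A(x)-x^*,x-x^{**}\rangle\ge0$ for all $x\in E$, there is a bounded net $(x_\alpha)$ in $E$ such that $x_\alpha\to x^{**}$ weak\* and $\|A(x_\alpha)-x^*\|\to0$.

**Theorem 8.** *For a Banach space $E$ the following are equivalent:*

(a) *$E$ is reflexive;*

(b) *no coercive, norm-continuous monotone operator $A:E\to E^*$ has its range in a closed hyperplane of $E^*$;*

(c) *every $A\in\mathcal M$ is of type* (D).

**Proof.** If $E$ is reflexive, then (b) follows from the Browder–Minty theorem and (c) from maximality. Suppose that there is $y^{**}\in E^{**}\setminus E$.

Let $N=\ker y^{**}$. By the Hahn–Banach theorem, $|x|_N=\operatorname{dist}(x,\mathbb Ry^{**})$. The projection of $E\oplus\mathbb Ry^{**}$ onto $E$ is bounded, so $N$ is norming. By Proposition 7, (b) fails.

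Next apply Theorem 2 to $h_g(x)=\langle g,x-y^{**}\rangle$, $g\in B_{E^*}$. For every $\varepsilon>0$ we get $A\in\mathcal M$ with

$$\langle A(x),x-y^{**}\rangle\ge\|x-y^{**}\|-\varepsilon\qquad\forall x\in E. \tag{15}$$

Take $\varepsilon=\frac12\operatorname{dist}(y^{**},E)$. The right side of (15) is then at least $\frac12\|x-y^{**}\|$. So the pair $(y^{**},0)$ satisfies the inequality in the definition of type (D), while $\|A(x)\|\ge\frac12$ for every $x$. Hence (c) fails. $\square$

**Remark 9.** If $y^{**}\in\widetilde Y$, then (15) gives $\sigma(A,Y)\ge\operatorname{dist}(y^{**},Y)-\varepsilon$. Here $A$ is a selection of $\partial_\varepsilon f$ for the fixed Lipschitz convex function $f(x)=\|x-y^{**}\|$. Thus, on every set which is not weakly compact, the Stampacchia gap can stay away from zero while $\varepsilon\to0$.

## 5. A Debrunner–Flor type theorem for continuous monotone operators

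A set $G\subset E\times E^*$ is *monotone* if $\langle a^*-b^*,a-b\rangle\ge0$ for all $(a,a^*),(b,b^*)\in G$. We use the following form of the Debrunner–Flor theorem [8] (see also [19]). Let $K\subset E^*$ be non-empty, convex and weak\* compact, let $G\subset E\times K$ be monotone, and let $a\in E$. Then $G\cup\{(a,a^*)\}$ is monotone for some $a^*\in K$.

Even for $E=\mathbb R$, it may be impossible to choose $a^*$ continuously in $a$. In separable spaces an arbitrarily small error removes this obstruction.

**Theorem 10.** *Let $E$ be a separable Banach space, let $K\subset E^*$ be non-empty, convex and weak\* compact, and let $G\subset E\times K$ be monotone. For every $\varepsilon>0$ there is a monotone, norm-continuous operator $A:E\to K$ such that*

$$\langle A(x)-a^*,x-a\rangle\ge-\varepsilon\qquad\forall x\in E,\ \forall(a,a^*)\in G. \tag{16}$$

There is no longer a convex function whose affine minorants could be compared. Instead we compare points of the graph in pairs, by a skew-symmetric matrix which gives the earlier point an advantage $\varepsilon$. The sign matrix in it is the one used by Gossez [16].

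**Proof.** Choose a sequence $(a_n)$ all of whose tails are dense in $E$. Repeated use of the Debrunner–Flor theorem gives $a_n^*\in K$ such that $G\cup\{(a_n,a_n^*):n\ge1\}$ is monotone. Put $D=\operatorname{diam}K$ and

$$\Phi_x(i,j)=\langle a_i^*-a_j^*,\,x-a_{\min(i,j)}\rangle+\varepsilon\operatorname{sgn}(j-i).$$

Then $\Phi_x(i,j)=-\Phi_x(j,i)$, and by monotonicity

$$\Phi_x(i,j)\ge\langle a_i^*-a_j^*,x-a_i\rangle+\varepsilon\operatorname{sgn}(j-i)\qquad\forall i,j. \tag{17}$$

*Step 1: finite problems.* Fix $N$. For $p\in\Delta(\{1,\dots,N\})$ put

$$R_i(x,p)=\sum_{j\le N}\Phi_x(i,j)p_j-\varepsilon p_i.$$

The variational inequality for the continuous map $-R(x,\cdot)$ on this simplex has a solution $p=p^N(x)$. Thus

$$R_i(x,p)\le\omega:=\sum_lp_lR_l(x,p)=-\varepsilon\sum_lp_l^2\qquad(i\le N), \tag{18}$$

with equality whenever $p_i>0$. Define $A_N(x)=\sum_jp_j^N(x)a_j^*\in K$.

Let $\delta=p^N(x)-p^N(y)$. Adding the variational inequalities at $x$ and at $y$ gives

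$$\sum_i\delta_i\big(R_i(x,p^N(x))-R_i(y,p^N(y))\big)\ge0.$$

The difference in parentheses equals

$$\langle a_i^*-A_N(x),x-y\rangle+\sum_j\Phi_y(i,j)\delta_j-\varepsilon\delta_i.$$

Since $\sum_i\delta_i=0$ and $\Phi_y$ is skew-symmetric, we obtain

$$\varepsilon\sum_i\delta_i^2\le\langle A_N(x)-A_N(y),x-y\rangle\le D\|x-y\|. \tag{19}$$

By (17) and (18), we also have

$$0\ge R_i(x,p)\ge\langle a_i^*-A_N(x),x-a_i\rangle+\varepsilon\Big(\sum_{j>i}p_j-\sum_{j\le i}p_j\Big).$$

Consequently,

$$\langle A_N(x)-a_i^*,x-a_i\rangle\ge-\varepsilon\qquad(i\le N). \tag{20}$$

*Step 2: an estimate for the tails.* Write $p=p^N(x)$ and $m_k=1-\sum_{j\le k}p_j$. We claim that

$$\varepsilon(2m_i-m_k)\le D\,\Big\|x-\sum_{j\le k}p_ja_j-m_ka_i\Big\|\qquad(k<i\le N). \tag{21}$$

This is trivial if $m_k=0$. Otherwise put $b^*=m_k^{-1}\sum_{l>k}p_la_l^*\in K$. Average the equalities $\omega=R_l(x,p)$ over $l>k$ with weights $p_l/m_k$. The terms $\Phi_x(l,j)$ with $l,j>k$ cancel by skew-symmetry, and the terms $-\varepsilon p_l$ are non-positive. Hence

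$$\omega\le\sum_{j\le k}p_j\big(\langle b^*-a_j^*,x-a_j\rangle-\varepsilon\big).$$

In $R_i(x,p)$ use the definition of $\Phi_x(i,j)$ for $j\le k$, and (17) for $j>k$. Since $\sum_{j>k}p_j\operatorname{sgn}(j-i)-p_i=2m_i-m_k$, this gives

$$R_i(x,p)\ge\sum_{j\le k}p_j\big(\langle a_i^*-a_j^*,x-a_j\rangle-\varepsilon\big)+m_k\langle a_i^*-b^*,x-a_i\rangle+\varepsilon(2m_i-m_k).$$

Subtracting and using (18), we get

$$0\ge\Big\langle a_i^*-b^*,\ x-\sum_{j\le k}p_ja_j-m_ka_i\Big\rangle+\varepsilon(2m_i-m_k),$$

which implies (21).

*Step 3: passage to the limit.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Put

$$p_j(x)=\lim_{N\to\mathcal U}p_j^N(x),\qquad m_k(x)=1-\sum_{j\le k}p_j(x),\qquad m(x)=\lim_{k\to\infty}m_k(x)\ge0.$$

Inequality (21) involves finitely many coordinates, so it holds for these limits whenever $k<i$.

Suppose that $m(x)>0$. For fixed $k$ we can choose $i>k$ with $a_i$ arbitrarily close to

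$$\frac1{m_k(x)}\Big(x-\sum_{j\le k}p_j(x)a_j\Big).$$

Since $m_i(x)\ge m(x)$, inequality (21) yields $2m(x)\le m_k(x)$. Letting $k\to\infty$ gives $2m(x)\le m(x)$, a contradiction. Therefore $p(x)\in\Delta(\mathbb N)$ for every $x\in E$.

Define $A(x)=\sum_jp_j(x)a_j^*\in K$. By (4), $A_N(x)\to A(x)$ in norm along $\mathcal U$. Thus $A$ is monotone by (19), and it satisfies (20) for all $i$. Moreover, (19) gives

$$|p_j(x)-p_j(y)|^2\le D\|x-y\|/\varepsilon.$$

By (4) again, $p:E\to\ell_1$ is continuous. So $A$ is norm-continuous.

*Step 4: proof of (16).* Let $(a,a^*)\in G$, $x\in E$ and $t\in(0,1)$. Take a subsequence along which $a_n\to a+t(x-a)$ and $\langle a_n^*,x-a\rangle$ converges to some $s$. The sequence $(a_n^*)$ is bounded and $\langle a_n^*-a^*,a_n-a\rangle\ge0$, so $s\ge\langle a^*,x-a\rangle$. Passing to the limit in (20), written for $A$, gives

$$(1-t)\big(\langle A(x),x-a\rangle-s\big)\ge-\varepsilon.$$

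Hence $\langle A(x)-a^*,x-a\rangle\ge-\varepsilon/(1-t)$. Letting $t\to0$ proves (16). $\square$

The next statement is an approximation of Cellina's type which preserves monotonicity.

**Corollary 11.** *Let $E$ be separable, and let $T:E\rightrightarrows E^*$ be a monotone operator with non-empty values and bounded range. For every $\rho>0$ there is a monotone, norm-continuous $A:E\to E^*$ such that*

$$A(x)\in\overline{\operatorname{co}}^{\,w^*}T(x+\rho B_E)+\rho B_{E^*}\qquad\forall x\in E.$$

**Proof.** Apply Theorem 10 to the graph of $T$ with $\varepsilon=\rho^2$. If $\|h\|=1$ and $a^*\in T(x+\rho h)$, then (16) gives $\langle A(x),h\rangle\le\langle a^*,h\rangle+\rho$. So no element of $E$ strictly separates $A(x)$ from the weak\* compact convex set in the statement. $\square$

Theorems 2, 4, 6 and 8 hold without separability. Our proof of Theorem 10 needs it, because Step 3 uses a dense sequence.

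**Open question.** *Does Theorem 10 hold in every Banach space?*
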